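# A DOUBLY EXPONENTIAL LOWER BOUND FOR STOPPING THE ARMIJO-LIKE TSENG–YAMADA METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Tong proved strong convergence of a method for hierarchical monotone variational inequalities that combines Tseng's step, an Armijo-like search and Yamada's step. We take the weights $\alpha_n=1/(n+1)$ of their experiments and study the first $n$ at which the iterates move by at most $\varepsilon$ during the next $\lceil n^\theta\rceil$ steps. Suppose that the Lipschitz bound allows the search to backtrack. Over normalized problems of arbitrary dimension whose upper-level operator is a gradient, the worst value of this index is $\Theta(\varepsilon^{-2/(1-2\theta)})$ for $0\le\theta<1/2$, and $\exp\exp\Theta(\varepsilon^{-2})$ for every $\theta>1/2$. For $\theta=1/2$ we obtain an exponential lower bound but not the exact order. For $1/2<\theta<1$ the double exponential is caused by the search: the index is polynomial if the search cannot backtrack, or if the weights are computed from the accepted step sizes.

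**Keywords.** Tseng's extragradient method; Hybrid steepest descent; Armijo-like step size; Lower bound; Metastability.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 65K15.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $A:H\to H$ be monotone and $L$-Lipschitz. We assume that the solution set
$$VI(C,A)=\{x^*\in C:\ \langle Ax^*,x-x^*\rangle\ge0\ \ \forall x\in C\}$$
is nonempty. If $F:H\to H$ is $\eta$-strongly monotone and $k$-Lipschitz, there is exactly one $q\in VI(C,A)$ with
$$\langle Fq,x-q\rangle\ge0,\qquad\forall x\in VI(C,A).\tag{1.1}$$

Tseng's variant [2] of Korpelevich's extragradient method [1] approximates a point of $VI(C,A)$ weakly by
$$y_n=P_C(x_n-\lambda_nAx_n),\qquad x_{n+1}=y_n-\lambda_n(Ay_n-Ax_n).$$
A backtracking search for $\lambda_n$ removes the need to know $L$ [2, 3]. Yamada's method [4],
$$x_{n+1}=(I-\beta\alpha_nF)Tx_n,$$
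solves the analogue of (1.1) over the fixed points of a nonexpansive map $T$. Tian and Tong [5] joined the two as follows.

**Algorithm 1.1** ([5, Algorithm 3.5]).

Step 1: Fix $x_1\in H$, $\gamma>0$, $l,\mu\in(0,1)$ and $\beta\in(0,2\eta/k^2)$.

Step 2: Let $\lambda_n$ be the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which $y_n=P_C(x_n-\lambda_nAx_n)$ satisfies
$$\lambda_n\|Ax_n-Ay_n\|\le\mu\|x_n-y_n\|.$$

Step 3: Put $z_n=y_n-\lambda_n(Ay_n-Ax_n)$ and $x_{n+1}=z_n-\beta\alpha_nFz_n$, and repeat from Step 2.

We omit the instruction in [5] to halt when $y_n=x_n$, because such a point need not be $q$. This equality never occurs in our lower bounds.

By [5, Theorem 3.6], $x_n\to q$ whenever $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. No uniform rate of convergence can be added. For example, take $H=C=\mathbb R$, $Ax=\delta x$, $Fx=\eta(x-1)$ and $x_1=1$. Then $q=0$, while each $x_n$ tends to $1$ as $\delta\downarrow0$.

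One can still ask when the iterates first appear to have settled. For $\theta\ge0$, put
$$\Delta_\theta(n)=\max_{n\le m\le n+\lceil n^\theta\rceil}\|x_m-x_n\|,\qquad N_\theta(\varepsilon)=\min\{n\ge1:\ \Delta_\theta(n)\le\varepsilon\}.$$
The case $\theta=0$ is the test $\|x_{n+1}-x_n\|\le\varepsilon$, which is used with $\alpha_n=1/(n+1)$ in the experiments of [5]. The case $\theta=1$ asks that doubling the number of iterations should hardly change the answer. These tests do not certify closeness to $q$. A bound on $N_\theta$ is a rate of metastability, in the sense of Tao [6], for the function $n\mapsto\lceil n^\theta\rceil$.

The closest earlier results are upper bounds of this kind. They were obtained by Kohlenbach [7] for the iterations of Browder and Halpern, by Körnlein [8] for Yamada's method, by Kohlenbach and Pinto [9] for viscosity methods, by Kohlenbach [10] for a Halpern-type proximal method with variable steps, and by Dumitru and Leuştean [11] for a generalized Halpern iteration. They concern nonexpansive maps, whereas the map $x_n\mapsto z_n$ need not even be continuous.

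For one nonexpansive map and suitable weights of order $1/n$, Sabach and Shtern [12] proved $\|x_{n+1}-x_n\|=O(1/n)$ for the viscosity iteration. This makes $N_\theta(\varepsilon)$ polynomial in $1/\varepsilon$ for every $\theta<1$. Can the theorem of Tian and Tong be strengthened in the same way?

We show that it cannot. Fix $\gamma,l,\mu,\beta,\eta,k,L$, and call a problem *normalized* if
$$\|x_1-q\|\le1,\qquad\|Fq\|\le\eta.$$
Every problem can be normalized by a dilation. Let $W_\theta(\varepsilon)$ be the supremum of $N_\theta(\varepsilon)$ for Algorithm 1.1 with $\alpha_n=1/(n+1)$, over all normalized problems, in all Hilbert spaces, in which $F$ is a gradient. If $\gamma L>\mu$, we prove that, as $\varepsilon\to0$,
$$W_\theta(\varepsilon)\asymp\varepsilon^{-2/(1-2\theta)}\quad(0\le\theta<\tfrac12),\qquad\qquad\log\log W_\theta(\varepsilon)\asymp\varepsilon^{-2}\quad(\theta>\tfrac12).\tag{1.2}$$
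If $\gamma L\le\mu$, the search never backtracks, and $W_\theta$ is polynomially bounded for all $\theta<1$. So for $1/2<\theta<1$, the worst case passes from polynomial to doubly exponential as soon as backtracking is possible. We know of no earlier lower bound of this type for the method.

The cause is that the weight of Yamada's step ignores $\lambda_n$. On a rotation of frequency $\omega$, the search can make the iterates linger on one side of their orbit. Yamada's step then sustains the rotation from $n\approx\omega^{-1}$ until $n\approx\omega^{-2}$. We chain about $\varepsilon^{-2}$ such rotations, each of which raises the elapsed time to a fixed power.

Section 2 collects basic estimates. Section 3 contains the lower bounds, the matching upper bounds, and a choice of weights that restores a polynomial bound for $\theta<1$. Section 4 gives two examples.

## 2. PRELIMINARIES

The letters $K$ and $c$, with or without subscripts, denote positive constants depending only on $\gamma,l,\mu,\beta,\eta,k,L,\theta$. The value of $K$ may change from line to line. We write
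$$b=\beta\eta\in(0,2),\qquad a_n=\frac b{n+1},\qquad r_n=\|x_n-y_n\|.$$
Then $1-a_n\ge1-b/2>0$ for $n\ge1$, and
$$\prod_{m=T}^{n-1}(1-a_m)\le\Big(\frac{T+1}{n+1}\Big)^b,\qquad n\ge T\ge 1.\tag{2.1}$$
Let $B=A+N_C$, where $N_C$ is the normal cone. This operator is monotone, and its zeros are the points of $VI(C,A)$.

**Lemma 2.1** ([5, Lemma 3.2]). *The search terminates, and $\min\{\gamma,\mu l/L\}\le\lambda_n\le\gamma$.*

If $\gamma L\le\mu$, the first trial always succeeds, so $\lambda_n=\gamma$. The next lemma is the standard estimate for Tseng's step [2, 13].

**Lemma 2.2.** *Let $y=P_C(x-\lambda Ax)$ and $z=y-\lambda(Ay-Ax)$, where $\lambda>0$ and $\lambda\|Ax-Ay\|\le\mu\|x-y\|$. Then $(x-z)/\lambda\in By$, $\|z-y\|\le\mu\|x-y\|$, and*
$$\|z-u\|^2\le\|x-u\|^2-(1-\mu^2)\|x-y\|^2+2\langle x-z,u-y\rangle,\qquad\forall u\in H.\tag{2.2}$$
*The last term is nonpositive if $u\in VI(C,A)$.*

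*Proof.* The first assertion follows from $x-\lambda Ax-y\in N_C(y)$, and the second restates the hypothesis. Now use the identity
$$\|z-u\|^2-\|x-u\|^2=\|z-y\|^2-\|x-y\|^2+2\langle x-z,u-y\rangle$$
and the monotonicity of $B$. $\square$

**Lemma 2.3.** *For a normalized problem and any weights $\alpha_n\in(0,1)$, the numbers $\|x_n-q\|$, $\|y_n-q\|$, $\|z_n-q\|$ and $\|Fz_n\|$ are at most $K$.*

*Proof.* We argue as in [5]. The map $I-\beta\alpha_nF$ is $(1-\tau_0\alpha_n)$-Lipschitz, where $\tau_0=\beta(2\eta-\beta k^2)/2$. By Lemma 2.2, $\|z_n-q\|\le\|x_n-q\|$. Hence
$$\|x_{n+1}-q\|\le(1-\tau_0\alpha_n)\|x_n-q\|+b\alpha_n,$$
and $\|x_n-q\|\le\max\{1,b/\tau_0\}$. The other bounds follow from (2.2) with $u=q$ and the Lipschitz continuity of $F$. $\square$

## 3. MAIN RESULTS

In Subsections 3.1 and 3.2, the iterates come from Algorithm 1.1 with $\alpha_n=1/(n+1)$.

### 3.1. The lower bound theorem

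Assume $\gamma L>\mu$ and put $\sigma=\mu/\gamma<L$. Slow rotations are familiar hard instances for extragradient methods [14], and sums of rotations with separated frequencies are a standard source of fluctuations of ergodic averages (see [15]). We hide the rotations inside an isometry by a dilation in the manner of Halmos [16]. A single scalar coordinate can then control the search.

Let $J$ be $\{1,\dots,M\}$ or $\mathbb N$. For $j\in J$, take $\omega_j\in(0,1)$ and $\rho_j>0$ with $\sum\rho_j^2\le1$, and put $g_j=(1-\omega_j^2)^{1/2}$. Regard $H=\mathbb R\oplus\ell^2(J;\mathbb C^2)$ as a real Hilbert space, with points $x=(s,(p^j,w^j)_j)$. Define
$$\begin{aligned}
C&=\{x:\ s=0,\ w^j=0\ \ \forall j\},\\
Ax&=\Big(\varphi(s),\ \sigma\big(i\omega_jp^j-g_jw^j,\ g_jp^j-i\omega_jw^j\big)_j\Big),\\
Fx&=\eta\big(x-(0,(\rho_j,0)_j)\big),\qquad x_1=(1,(0,0)_j).
\end{aligned}\tag{3.1}$$
Here $\varphi:\mathbb R\to\mathbb R$ is nondecreasing and $L$-Lipschitz, with $\varphi(0)=0$.

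On each copy of $\mathbb C^2$, which we call a block, $A$ is $\sigma$ times a skew isometry. Thus $A$ is monotone and $L$-Lipschitz. Since $C$ is a subspace and all $\omega_j\ne0$, we have $VI(C,A)=\{0\}$. The problem is normalized, and $F$ is a gradient.

**Lemma 3.1.** *For every sequence $\{\lambda_n\}$ with values in $\{\gamma,\gamma l\}$, one can choose $\varphi$ so that the search selects exactly these step sizes on problem (3.1). Moreover, $x_n\notin C$ and $\|x_{n+1}-x_n\|\ge c_0^{\,n}$ for all $n$.*

*Proof.* Choose $\tau\in(0,1/2]$ so small that $l(1+\tau)\le1$ and that $\tau'=\tau(1+\mu)/(1-\mu)$ satisfies $\tau'\le1$ and $\sigma(1+\tau')\le L$. Put $\tau_n=-\tau$ if $\lambda_n=\gamma$, and $\tau_n=\tau$ otherwise. Define
$$s_1=1,\qquad s_{n+1}=(1-a_n)\lambda_n\sigma(1+\tau_n)s_n.$$
Then
$$(1-b/2)\,l\mu/2\le s_{n+1}/s_n\le\mu.\tag{3.2}$$
Set $\varphi(0)=0$ and $\varphi(s_n)=\sigma(1+\tau_n)s_n$. Interpolate linearly between consecutive $s_n$, and continue with slope $\sigma$ outside $[0,1]$. By (3.2), all slopes lie in $[\sigma(1-\tau'),\sigma(1+\tau')]\subset[0,L]$.

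Suppose that the first coordinate of $x_n$ is $s_n$. For every $y\in C$ the block contributions cancel in the following difference:
$$\|Ax_n-Ay\|^2-\sigma^2\|x_n-y\|^2=\sigma^2\big((1+\tau_n)^2-1\big)s_n^2.\tag{3.3}$$
Hence $\gamma$ is accepted exactly when $\tau_n<0$. Also $\|Ax_n-Ay\|\le\sigma(1+\tau)\|x_n-y\|$, so $\gamma l$ is accepted otherwise. The search therefore selects $\lambda_n$, and the first coordinate of $x_{n+1}$ is $(1-a_n)\lambda_n\varphi(s_n)=s_{n+1}$. Induction and (3.2) complete the proof. $\square$

We may now prescribe the numbers $\mu_n=\sigma\lambda_n\in\{\mu,l\mu\}$ freely. Consider one block and drop the index $j$. Its component of $y_n$ is $(p_n-\mu_n(i\omega p_n-gw_n),0)$. Substitution in Step 3 gives
$$\begin{aligned}
p_{n+1}&=(1-a_n)\big[(1-i\omega\mu_n-\omega^2\mu_n^2)p_n-i\omega\mu_n^2g\,w_n\big]+a_n\rho,\\
w_{n+1}&=(1-a_n)\big[i\omega\mu_n^2g\,p_n-\mu_n(\mu_ng^2+i\omega)w_n\big].
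\end{aligned}\tag{3.4}$$
This recursion involves only the step sizes and the block itself.

Lemma 2.2, applied within the block with $u=0$, shows that Tseng's step does not increase the norm of the block. By induction, $\|(p_n,w_n)\|\le\rho$. Next, $|w_{n+1}|\le\omega\rho+\mu|w_n|$, so $|w_n|\le\omega\rho/(1-\mu)$. Consequently,
$$\big|p_{n+1}-(1-a_n)e^{-i\omega\mu_n}p_n-a_n\rho\big|\le K\omega^2\rho.\tag{3.5}$$

We say that the block is *driven from time $T$* if the steps are chosen by the following rule. Take $\psi_T\in\mathbb R$ with $e^{i\psi_T}p_T\ge0$, and for $n\ge T$ put
$$\mu_n=\hat\mu(\psi_n),\qquad\psi_{n+1}=\psi_n+\omega\mu_n,\qquad
\hat\mu(\psi)=\begin{cases}l\mu,&\cos\psi>0,\\ \mu,&\cos\psi\le0.\end{cases}$$

**Lemma 3.2.** *Let $\kappa=(1-l)/\pi$. There are constants $K_1,K_2$ such that, whenever $0<\delta\le1/2$ and*
$$\frac1{\delta\omega}\le T\le n\le\frac\delta{\omega^2},\tag{3.6}$$
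*the following hold.*

(i) *For any choice of steps,*
$$\big|p_n-e^{-i\omega(\mu_T+\dots+\mu_{n-1})}p_T\big|\le K_1\rho\,\frac{n-T}T.$$

(ii) *If the block is driven from time $T$ until time $n$, then*
$$|p_n|\ge\kappa\rho\Big(1-\Big(\frac{T+1}{n+1}\Big)^b\Big)-K_2\delta\rho.$$

*Proof.* For $T\le m\le n$, condition (3.6) gives
$$\omega\le\delta,\qquad\omega^2\le\delta/m\le K\delta a_m,\qquad a_m/\omega\le K\delta.\tag{3.7}$$
By (3.5), $|p_{m+1}-e^{-i\omega\mu_m}p_m|\le K\rho/T$. Summing these errors proves (i).

For (ii), put $X_m=\operatorname{Re}(e^{i\psi_m}p_m)$. Then $X_T\ge0$, and (3.5) gives
$$X_{m+1}\ge(1-a_m)X_m+a_m\rho\cos\psi_{m+1}-K\delta a_m\rho,\qquad T\le m<n.\tag{3.8}$$
The periodic function $Q(\psi)=\cos\psi/\hat\mu(\psi)$ is Lipschitz, because $\hat\mu$ jumps only at zeros of the cosine. Its mean is
$$\bar Q=\frac1{2\pi}\Big(\frac2{l\mu}-\frac2\mu\Big)=\frac\kappa{l\mu}.$$
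Thus $\Psi(\psi)=\int_0^\psi(Q-\bar Q)$ is bounded and has a Lipschitz derivative. Write $\Psi_m=\Psi(\psi_m)$. Taylor's formula gives
$$\big|\Psi_{m+1}-\Psi_m-\omega(\cos\psi_m-\mu_m\bar Q)\big|\le K\omega^2.$$
Since $\mu_m\bar Q\ge\kappa$ and $|\cos\psi_{m+1}-\cos\psi_m|\le\omega$, we obtain
$$\cos\psi_{m+1}\ge\kappa+\frac{\Psi_{m+1}-\Psi_m}\omega-K\omega.\tag{3.9}$$

Put $Y_m=X_m-a_m\rho\Psi_m/\omega$. By (3.7), $|X_m-Y_m|\le K\delta\rho$. Combining (3.7)–(3.9) with $0\le a_m-a_{m+1}\le Ka_m^2$, we find
$$\begin{aligned}
Y_{m+1}&\ge(1-a_m)Y_m+a_m\rho(\kappa-K\delta)+\frac\rho\omega\big[(a_m-a_{m+1})\Psi_{m+1}-a_m^2\Psi_m\big]\\
&\ge(1-a_m)Y_m+a_m\rho(\kappa-K\delta).
\end{aligned}$$
Iterate this from $Y_T\ge-K\delta\rho$, and use (2.1) and $|p_n|\ge X_n$. $\square$

The next lemma drives the blocks in turn. Each block is set in motion before the preceding one has had time to fade.

**Lemma 3.3.** *There are constants $c\in(0,1)$ and $\nu\in(0,1]$ with the following property. Let $\sum_{j\in J}\rho_j^2\le1$, and let positive integers $T_j$ satisfy*
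$$3T_j\le T_{j+1}\le cT_j^2,\qquad j\in J.$$
*Then some problem of the form (3.1) satisfies $\Delta_\theta(n)\ge c^n$ for all $n$, and*
$$\Delta_\theta(n)\ge c\rho_j\min\big\{1,\ T_j^\theta\,T_{j+1}^{-1/2}\big\}\quad\text{for }j\in J,\ \ (1+\nu)T_j\le n\le(1+\nu)T_{j+1}.\tag{3.10}$$

*Proof.* Define, in this order,
$$\kappa_1=\kappa(1-2^{-b}),\quad\nu=\min\Big\{1,\frac{\kappa_1}{2K_1}\Big\},\quad\kappa_2=\kappa\big(1-(1+\nu/2)^{-b}\big),\quad c_1=\tfrac12\min\{\kappa_1/2,\kappa_2\}.$$
Fix $\delta\in(0,1/2]$ with $K_2\delta\le c_1$ and $K_1\delta\le c_1l\mu/4$, and take
$$c=\min\Big\{c_0,\ \frac{\delta^3}3,\ \frac{c_1l\mu}8\sqrt{\frac\delta3}\Big\},\qquad\omega_j=\sqrt{\frac\delta{3T_{j+1}}}.$$
Then the whole interval $[T_j,3T_{j+1}]$ lies in the range (3.6) for block $j$.

For $T_j\le n<T_{j+1}$, choose the steps that drive block $j$ from time $T_j$. At all other times choose $\lambda_n=\gamma$. By (3.4), this defines the steps recursively without reference to $\varphi$. Lemma 3.1 then supplies $\varphi$ and the bound $\Delta_\theta(n)\ge c^n$.

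Fix $j$ and $n$ as in (3.10), and drop the index from $p,\rho,\omega$. We first show that
$$|p_n|\ge c_1\rho.\tag{3.11}$$
If $n\le T_{j+1}$, note that $(n+1)/(T_j+1)\ge1+\nu/2$. Lemma 3.2(ii) gives $|p_n|\ge(\kappa_2-K_2\delta)\rho\ge c_1\rho$.

If $n>T_{j+1}$, note that $(T_j+1)/(T_{j+1}+1)\le1/2$. Apply part (ii) up to time $T_{j+1}$ and part (i) afterwards. This gives $|p_n|\ge(\kappa_1-K_2\delta-K_1\nu)\rho\ge c_1\rho$.

Now let $h=\min\{\lceil n^\theta\rceil,\lfloor1/\omega\rfloor\}$. Then $h\le\delta n\le n/2$, so $n+h\le3T_{j+1}$. The angle $\vartheta=\omega(\mu_n+\dots+\mu_{n+h-1})$ lies in $[l\mu\omega h,1]$, and hence $|e^{-i\vartheta}-1|\ge l\mu\omega h/2$. By Lemma 3.2(i), (3.11) and $1/n\le\delta\omega$,
$$|p_{n+h}-p_n|\ge\rho\omega h\Big(\frac{c_1l\mu}2-K_1\delta\Big)\ge\frac{c_1l\mu}8\,\rho\min\{1,\omega n^\theta\}.$$
Since $n\ge T_j$, this implies (3.10). $\square$

**Theorem 3.4.** *Let $\gamma L>\mu$, $\alpha_n=1/(n+1)$ and $\theta\ge0$. For every sufficiently small $\varepsilon>0$, there is a normalized finite-dimensional problem, with $C$ a subspace and $F$ a translate of $\eta I$, on which Algorithm 1.1 backtracks at most once per iteration and*
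$$N_\theta(\varepsilon)\ge\begin{cases}c_2\,\varepsilon^{-2/(1-2\theta)},&\theta<1/2,\\ \exp(c_2\varepsilon^{-2}),&\theta=1/2,\\ \exp\exp(c_2\varepsilon^{-2}),&\theta>1/2.\end{cases}$$

*Proof.* We apply Lemma 3.3 with $J=\{1,\dots,M\}$ and with $T_1$ independent of $\varepsilon$. If $\varepsilon<c^{2T_1}$, then $\Delta_\theta(n)>\varepsilon$ for all $n\le2T_1$. If the right side of (3.10) also exceeds $\varepsilon$ for every $j\in J$, it follows that $N_\theta(\varepsilon)>T_{M+1}$.

**Case 1.** Let $\theta>1/2$. Fix $\zeta$ with $1<\zeta<\min\{2,2\theta\}$. Take $T_1\ge3$ so large that
$$3T\le\lceil T^\zeta\rceil\le\min\{cT^2,T^{2\theta}\},\qquad\forall T\ge T_1.$$
Put $T_{j+1}=\lceil T_j^\zeta\rceil$, $\rho_j=2\varepsilon/c$ and $M=\lfloor c^2/(4\varepsilon^2)\rfloor$. Then $\sum\rho_j^2\le1$, and the right side of (3.10) equals $2\varepsilon$. Hence
$$N_\theta(\varepsilon)>T_{M+1}\ge3^{\zeta^M}.$$

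**Case 2.** Let $\theta\le1/2$. Put $T_1=\lceil3/c\rceil$, $T_{j+1}=3T_j$ and $\rho_j=(2\varepsilon/c)T_j^{1/2-\theta}$. The right side of (3.10) equals $2\varepsilon/\sqrt3>\varepsilon$.

For $\theta=1/2$, we may again take $M=\lfloor c^2/(4\varepsilon^2)\rfloor$, and $T_{M+1}\ge3^M$.

For $\theta<1/2$, a geometric sum gives $\sum_{j\le M}\rho_j^2\le K_3\varepsilon^2T_M^{1-2\theta}$. Take the largest $M$ for which this bound is at most $1$. Then $T_{M+1}>(K_3\varepsilon^2)^{-1/(1-2\theta)}$. $\square$

**Remark 3.5.** The doubly exponential example has dimension $4M+1=O(\varepsilon^{-2})$. It is tuned to the parameters of the search, and the margins in (3.3) are nonzero but very small. Theorem 3.4 is therefore a worst-case statement in exact arithmetic. Example 4.2 shows a weaker oscillation effect that needs no such cancellation.

### 3.2. The upper bound theorem

We now show that Theorem 3.4 has the right order for every $\theta\ne1/2$ when $F$ is a gradient. Part (ii) uses a pigeonhole argument on nested sets of approximate solutions, an idea familiar from quantitative analyses such as [7]. Here the sets are built from the orbit itself.

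**Theorem 3.6.** *Apply Algorithm 1.1 with $\alpha_n=1/(n+1)$ to a normalized problem, and let $0<\varepsilon\le1$.*

(i) *If $0\le\theta<1/2$, then $N_\theta(\varepsilon)\le K\varepsilon^{-2/(1-2\theta)}$.*

(ii) *If $\theta\ge1/2$ and $F=\nabla f$, then $N_\theta(\varepsilon)\le\exp\exp(K\varepsilon^{-2})$.*

*Proof.* (i) Lemmas 2.2 and 2.3 give
$$(1-\mu^2)r_n^2\le\|x_n-q\|^2-\|x_{n+1}-q\|^2+K/n,\qquad\|x_{n+1}-x_n\|\le2r_n+K/n.$$
Hence $\sum_{n=T}^{2T-1}\|x_{n+1}-x_n\|^2\le K$ for all $T\ge2$.

Put $h=\lceil(2T)^\theta\rceil\le T$. The range of summation contains at least $T/(2h)$ disjoint runs of $h$ consecutive indices, and one of them contributes at most $Kh/T$. At its first index $n$, the Cauchy–Schwarz inequality gives
$$\Delta_\theta(n)^2\le Kh^2/T\le KT^{2\theta-1}.$$
This is at most $\varepsilon^2$ for a suitable $T\le K\varepsilon^{-2/(1-2\theta)}$.

(ii) Define
$$G(u)=\sup_{n\ge1}2\langle x_n-z_n,u-y_n\rangle.$$
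This function is finite, convex and lower semicontinuous, and $G(q)\le0$.

Put $v_n=(x_n-z_n)/\lambda_n\in By_n$. By Lemmas 2.1 and 2.2, $\|v_m\|\le Kr_m$. For all $n$ and $m$, monotonicity of $B$ yields
$$\langle x_n-z_n,z_m-y_n\rangle\le\langle x_n-z_n,z_m-y_m\rangle+\lambda_n\langle v_m,y_m-y_n\rangle\le Kr_m.$$
Therefore
$$G(z_m)\le Kr_m.\tag{3.12}$$

For $\delta>0$, let $\Phi(\delta)=\min\{f(u):G(u)\le\delta\}$. This function is nonincreasing. Strong convexity of $f$ and $\|Fq\|\le\eta$ give
$$f(q)-\eta/2\le\Phi(\delta)\le f(q).\tag{3.13}$$
For $z\in H$, write $G_+(z)=\max\{G(z),0\}$. The point $(\delta z+G_+(z)q)/(\delta+G_+(z))$ belongs to $\{G\le\delta\}$. By convexity of $f$ and (3.13),
$$f(z)\ge\Phi(\delta)-\frac\eta{2\delta}G_+(z).\tag{3.14}$$

Let $0<\delta'\le\delta\le1$, and let $u$ be the minimizer defining $\Phi(\delta')$. From $\langle Fu,q-u\rangle\ge0$ we get $\|u-q\|\le1$. Put
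$$d_n=\|x_n-u\|^2,\qquad E=\frac2\eta\big(\Phi(\delta')-\Phi(\delta)\big)\ge0.$$
Strong convexity gives $\langle Fz_n,z_n-u\rangle\ge f(z_n)-f(u)+\frac\eta2\|z_n-u\|^2$. Using (3.14), then (2.2) and (3.12), and finally Young's inequality, we obtain
$$\begin{aligned}
d_{n+1}&\le(1-a_n)\|z_n-u\|^2+a_nE+a_nG_+(z_n)/\delta+K/n^2\\
&\le(1-a_n)\big(d_n-(1-\mu^2)r_n^2+\delta'\big)+a_nE+Kr_n/(n\delta)+K/n^2\\
&\le(1-a_n)d_n+a_nE+\delta'+K/(n\delta)^2.
\end{aligned}\tag{3.15}$$

Put $P=3+\lceil1/b\rceil$ and $R=P\lceil\theta\rceil+2$. For an integer $t\ge2$, take $\delta=1/t$, $\delta'=t^{-R}$ and $n=t^P$. Then $n+\lceil n^\theta\rceil\le t^{R-1}$. Iterating (3.15) from time $t^3$ and using (2.1), we find, for $n\le m\le n+\lceil n^\theta\rceil$,
$$d_m\le E+Kt^{-b(P-3)}+mt^{-R}+Kt^2\sum_{j\ge t^3}j^{-2}\le E+K_4/t,$$
where we may assume $K_4\ge1$. Thus
$$\Delta_\theta(t^P)^2\le4E+4K_4/t.\tag{3.16}$$

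Take $t_0=\lceil8K_4/\varepsilon^2\rceil$ and $t_{j+1}=t_j^R$, and let $E_j$ be the value of $E$ for $t=t_j$. The sum of the $E_j$ telescopes, and it is at most $1$ by (3.13). So $E_j\le\varepsilon^2/8$ for some $j\le8/\varepsilon^2$. By (3.16),
$$N_\theta(\varepsilon)\le t_j^P\le t_0^{R^{j+1}},$$
which proves (ii). $\square$

Theorems 3.4 and 3.6 together give (1.2).

### 3.3. Weights that follow the step sizes

Scaling a regularizing term by the step size is classical in iterative regularization [17]. In the following form, it removes the double exponential for $\theta<1$ and still requires no knowledge of $L$.

**Algorithm 3.7.** Run Algorithm 1.1, but in Step 3 use
$$\alpha_n=\lambda_n/\Lambda_n,\qquad\Lambda_n=\gamma+\lambda_1+\dots+\lambda_n.$$

By Lemma 2.1, $\Lambda_n\asymp n$ and $\alpha_n\asymp1/n$. Also $\alpha_n\le1/2$. Hence [5, Theorem 3.6] still gives $x_n\to q$. If $\gamma L\le\mu$, then $\alpha_n=1/(n+1)$ and the two algorithms coincide.

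**Theorem 3.8.** *Apply Algorithm 3.7 to a normalized problem, where $F$ need not be a gradient. If $1/2\le\theta<1$, then*
$$\Delta_\theta(n)\le Kn^{-b(1-\theta)/(1+b)},\qquad\forall n\ge1.$$
*In particular, $N_\theta(\varepsilon)\le K\varepsilon^{-(1+b)/(b(1-\theta))}$ for $0<\varepsilon\le1$. The same bounds hold for Algorithm 1.1 with $\alpha_n=1/(n+1)$ when $\gamma L\le\mu$.*

*Proof.* We compare $\{x_n\}$ with a slowly moving implicit sequence. Put $e_n=\beta/\Lambda_n$ and fix an integer $t\ge1$. Define $\xi_n$ for $n\ge t$ by
$$0\in(B+e_tF)\xi_t,\qquad\bar v_n:=\frac{\xi_n-\xi_{n+1}}{\lambda_n}\in(B+e_nF)\xi_{n+1}.$$
Each point is the unique solution of a strongly monotone Lipschitz variational inequality over $C$. Comparison with $0\in Bq$ gives $\|\xi_t-q\|\le1$ and
$$(1+\lambda_ne_n\eta)\|\xi_{n+1}-q\|\le\|\xi_n-q\|+\lambda_ne_n\eta.$$
Hence $\|\xi_n-q\|\le1$ for all $n\ge t$.

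We have $\bar v_t=0$. For $n>t$, the vector $\bar v_{n-1}+(e_n-e_{n-1})F\xi_n$ belongs to $(B+e_nF)\xi_n$. Monotonicity and $\xi_n-\xi_{n+1}=\lambda_n\bar v_n$ therefore give $\|\bar v_n\|\le\|\bar v_{n-1}\|+K(e_{n-1}-e_n)$. Summing,
$$\|\bar v_n\|\le K/t,\qquad n\ge t.\tag{3.17}$$

Put $D_n=\|x_n-\xi_n\|^2$ and $u=\xi_{n+1}$. Then $\|x_n-u\|^2\le D_n+2\lambda_n\langle\bar v_n,x_n-u\rangle$. Since $\bar v_n-e_nFu\in Bu$ and $\lambda_ne_n=\beta\alpha_n$, Lemma 2.2 gives
$$\|z_n-u\|^2\le D_n-(1-\mu^2)r_n^2+2\lambda_n\langle\bar v_n,x_n-y_n\rangle+2\beta\alpha_n\langle Fu,y_n-u\rangle.$$
Strong monotonicity of $F$ gives
$$D_{n+1}\le\|z_n-u\|^2-2b\alpha_n\|z_n-u\|^2-2\beta\alpha_n\langle Fu,z_n-u\rangle+K\alpha_n^2.$$
Bound the first term on the right by the preceding inequality, and use $\|z_n-u\|^2\ge D_{n+1}-K\alpha_n$ in the second. The two terms containing $Fu$ add up to $2\beta\alpha_n\langle Fu,y_n-z_n\rangle\le Kr_n/t$. With (3.17), we get
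$$(1+2b\alpha_n)D_{n+1}\le D_n-(1-\mu^2)r_n^2+Kr_n/t+K/t^2\le D_n+K/t^2.$$

Set $\Lambda_0=\gamma$. Since $1-\alpha_n=\Lambda_{n-1}/\Lambda_n$ and $\sum\alpha_n^2\le K$,
$$\prod_{m=t}^{n-1}(1+2b\alpha_m)^{-1}\le K\Big(\frac{\Lambda_{t-1}}{\Lambda_{n-1}}\Big)^{2b}\le K(t/n)^{2b}.$$
Thus $D_n\le K(t/n)^{2b}+Kn/t^2$ for all $n\ge t$. Together with (3.17) and $1/2\le\theta<1$, this yields
$$\Delta_\theta(n)\le K\big((t/n)^b+n^\theta/t\big),\qquad n\ge t.$$
Choose $t=\lceil n^{(b+\theta)/(b+1)}\rceil\le n$. $\square$

## 4. EXAMPLES

Both examples use $\gamma=1$ and $l=\mu=1/2$, the values in the experiments of [5]. The first shows that a single problem can be hard at all small tolerances.

**Example 4.1.** Let $\alpha_n=1/(n+1)$, $L=1$, $\eta=k=4/3$, $\beta\in(0,3/2)$ and $\theta>1/2$. Apply Lemma 3.3 with $J=\mathbb N$, with the times from Case 1 of Theorem 3.4, and with
$$\rho_j=\frac{c_3}{\sqrt j\,\log(j+1)},$$
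where $c_3$ is chosen so that $\sum\rho_j^2=1$. For small $\varepsilon$, let $M$ be the largest index with $c\rho_M>\varepsilon$. As before, $N_\theta(\varepsilon)>3^{\zeta^M}$. This one problem in $\ell^2$ therefore satisfies
$$N_\theta(\varepsilon)\ge\exp\exp\Big(\frac{c_4}{\varepsilon^2\log^2(1/\varepsilon)}\Big)$$
for all sufficiently small $\varepsilon$. After a translation of the space, its upper-level operator is $Fx=\frac43x$, the one used in [5].

The second example uses different weights. It shows that the search can cause arbitrarily many oscillations of a fixed size on convex problems in the plane with uniformly bounded data.

**Example 4.2.** Let $H=\mathbb R^2$, $C=\mathbb R\times\{0\}$, $\beta=1$, $\alpha_n=(n+1)^{-1/2}$ and $0<\delta\le10^{-3}$. Define
$$A(p,w)=\big(\delta p,\ \max\{-4\delta,\min\{2w,4\delta\}\}\big),\qquad Fx=x-(12,1),\qquad x_1=(12,1).$$
Then $A$ is the $2$-Lipschitz gradient of a convex function, and $q=0$.

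Write $x_n=(p_n,\delta\chi_n)$. When $\chi_n\ge2$, the tests for $\lambda=1$ and $\lambda=1/2$ are, respectively,
$$(1-4\delta^2)p_n^2+\chi_n^2\ge64,\qquad\tfrac14(1-\delta^2)p_n^2+\chi_n^2\ge16,$$
and the iteration is
$$p_{n+1}=(1-\alpha_n)(1-\lambda_n\delta+\lambda_n^2\delta^2)p_n+12\alpha_n,\qquad\chi_{n+1}=4\lambda_n(1-\alpha_n)+\alpha_n/\delta.$$
As long as $\alpha_n\ge\delta$, induction gives $6\le p_n\le12$, $\chi_n\ge2.99$ and $\lambda_n\in\{1,1/2\}$.

Consider the indices $n$ with $\delta\le\alpha_n<\alpha_{n-1}\le1.01\delta$. They form an interval with at least $0.01\delta^{-2}$ elements. On this interval the previous step size determines $\chi_n$ up to $0.01$, and the first test gives:

| $\lambda_{n-1}$ | range of $\chi_n$ | $\lambda_n=1$ implies | $\lambda_n=1/2$ implies |
|---|---|---|---|
| $1$ | $[4.99,5.01]$ | $p_n>6.2$ | $p_n<6.3$ |
| $1/2$ | $[2.99,3.01]$ | $p_n>7.4$ | $p_n<7.5$ |

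If $\lambda_n=1$, it follows that
$$p_{n+1}-p_n\le\delta(1.01\cdot5.8-0.997\cdot6.2)<-0.3\delta.$$
If $\lambda_n=1/2$, then $p_{n+1}-p_n\ge\delta(4.5-3.75)>0.3\delta$. Since $p_n$ stays in $[6,12]$, a run of equal step sizes has at most $20/\delta$ terms.

By the table, successive changes of step size occur alternately at $p_n<6.3$ and at $p_n>7.4$. Hence the first coordinate crosses the interval $[6.3,7.4]$ at least a constant multiple of $1/\delta$ times as $\delta\to0$.

## 5. CONCLUSION

With harmonic weights and $\gamma L>\mu$, the strong convergence theorem of Tian and Tong admits a dimension-free polynomial stopping bound for windows of length $n^\theta$ exactly when $\theta<1/2$. For $\theta>1/2$ and gradient $F$, the optimal bound is doubly exponential in $\varepsilon^{-2}$. Replacing $1/(n+1)$ by $\lambda_n/(\gamma+\lambda_1+\dots+\lambda_n)$ keeps the search and strong convergence, and extends the polynomial range to all $\theta<1$. For the original weights at $\theta=1/2$, our lower bound is exponential and our upper bound is doubly exponential, so the exact order there remains open.
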